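# Inexact matching can reconstruct a randomized experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact matching turns an observational study into a paired randomized experiment. Optimal matching on continuous covariates does not, and its paired randomization test can fail with as few as four covariates. We show that other matchings succeed in every dimension $d$. Suppose the unknown propensity score has Hölder smoothness $\alpha>d/2$. Then coarsened matching, followed by deletion of a vanishing fraction of the pairs, leaves treatments that are independent fair coins within pairs, up to a vanishing error in total variation. Nothing is assumed about the outcome or covariate distributions. If the outcome distribution has smoothness $\beta$, a second deletion rule makes the matched outcomes indistinguishable from those of a paired experiment whenever $\alpha+\beta>d/2$. Both thresholds are exact: at or below them, no matching that keeps a positive fraction of the sample has the stated property.

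## 1 Introduction

### 1.1 Motivation

An observational study records covariates $X_i\in[0,1]^d$, a binary treatment $Z_i$ and an outcome $Y_i$ for $n$ units. Suppose the covariates account for all confounding. If treated and control units are paired on identical covariates, the treatments within pairs are independent fair coins. Every method built for paired experiments then applies.

Continuous covariates rule out identical pairs. The coins become biased (Hansen, 2009) and, under optimal matching, dependent (Pashley et al., 2021). Guo and Rothenhäusler (2023) asked whether these defects fade in large samples. For optimal Mahalanobis matching they proved that the paired randomization test is valid with one covariate and propensity scores below one-half. They conjectured the same for up to three covariates, exhibited failures in other settings, and concluded that inexact matching should mainly prepare the data for a model-based analysis. Jin (2026) located the boundary for the squared distance: several standard procedures are valid when $d\le3$, and the randomization test can fail when $d=4$ even in infinitely smooth models.

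These results concern one type of algorithm and particular statistics. They leave open whether the experiment is there to be found. We study two versions of that question.

1. Can a matching, computed without knowing the propensity score, leave *treatments* distributed as in a paired experiment? This would justify design-based inference with arbitrary outcomes.
2. When that is impossible, can it still leave *outcomes* distributed as in a paired experiment? This would justify every analysis of the paired outcomes at once.

### 1.2 Outline and overview of results

Section 2 answers the first question. If the propensity score has smoothness $\alpha>d/2$, the coins can be made fair by deleting $o(n)$ pairs (Theorem 1). All paired randomization tests are then asymptotically valid, uniformly over statistics and over fixed potential outcomes. Propensity scores above one-half are allowed.

Section 3 answers the second. Guo and Rothenhäusler characterized the validity of the difference-of-means test by a bias condition. We show that a single balance condition controls the total variation distance to a paired experiment, and hence every test (Proposition 1). We then meet this condition whenever $\alpha+\beta>d/2$ by repeatedly matching the pairs to one another (Theorem 2). This is also the threshold below which root-$n$ estimation of treatment effects is impossible (Robins et al., 2009).

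Section 4 proves that both thresholds are exact and bounds the size of the experiment that can be recovered below them (Theorem 3).

The closest earlier guarantees in total variation are those of Kim et al. (2022) for permutation tests within bins. They use only Lipschitz-type smoothness, so in higher dimensions the bins must be so small that most units have no partner. Matching for balance can exploit higher smoothness, but its theory concerns the estimation of mean effects (Wang and Zubizarreta, 2023).

### 1.3 Setting

Write $Y_i=Y_i(Z_i)$, where the potential outcomes take values in any measurable space. The dimension $d$ is fixed. Outside Section 4 the covariates are arbitrary fixed points and all bounds are uniform over them. The results therefore hold for every covariate distribution.

A map from a cube into a Hilbert space is *$(\gamma,L)$-smooth* if its partial derivatives of order at most $k=\lceil\gamma\rceil-1$ are continuous with norm at most $L$, and those of order $k$ are Hölder with exponent $\gamma-k$ and constant $L$. We fix $L\ge2$ and $\alpha,\beta\in(0,d]$. Smoother functions belong to these classes after enlarging $L$.

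**Assumption 1 (Treatments).** Given all covariates and potential outcomes, the $Z_i$ are independent with $P(Z_i=1)=e(X_i)$. The function $\psi=\log\{e/(1-e)\}$ is $(\alpha,L)$-smooth.

**Assumption 2 (Outcomes).** Given the covariates, the vectors $(Y_i(0),Y_i(1))$ are independent. For $z=0,1$ there is a probability measure $\nu_z$ with respect to which $Y_i(z)$ has a density $k_z(X_i)\ge1/L$. The map $x\mapsto k_z(x)\in L^2(\nu_z)$ is $(\beta,L)$-smooth.

Assumption 2 is not used in Section 2. It covers binary outcomes whose success probability is smooth and bounded away from 0 and 1. It also covers $N(\mu_z(x),1)$ outcomes with smooth $\mu_z$, by taking $\nu_z=N(0,3/4)$.

A *matching rule* uses $\{(X_i,Z_i)\}_{i\le n}$ and independent random numbers to produce a set $\mathcal M$ of $N$ disjoint unordered pairs, each with one treated and one control unit. The *reference experiment* keeps these pairs and reassigns treatment within them by independent fair coins.

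**Definition 1 (Distance from an experiment).**

(a) $\Delta^{\rm des}$ is the total variation distance between the uniform law on the $2^N$ within-pair assignments and the law of the actual assignment, given $\mathcal M$, all covariates and all potential outcomes.

(b) Form the list of the $N$ pairs (treated outcome, control outcome), in random order. $\Delta^{\rm out}$ is the total variation distance between its laws in the study and in the reference experiment, given $\mathcal M$ and $\{(X_i,Z_i)\}_{i\le n}$.

In (b) we may also fix a partition of $[0,1]^d$ into $J=n^{o(1)}$ strata, match within strata, and attach the stratum to each entry of the list. This permits subgroup analyses and adjustment for rounded covariates. The default is $J=1$.

**Definition 2 (Full size).** A rule has *full size* if $N\ge\sum_i\min\{e(X_i),1-e(X_i)\}-o_P(n)$, uniformly over the model.

This is the natural benchmark, since a small region cannot supply more pairs than it has units in its smaller arm (Sävje, 2022). When $e\le1/2$, a full-size rule keeps all but a vanishing fraction of the treated units.

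## 2 Reconstructing the treatment assignment

### 2.1 Coarsened matching gives independent but biased coins

Both of our procedures use the constants

$$R=\lceil(2\log_2n)^{1/2}\rceil,\qquad B=2^R,\qquad D=\binom{3d}{d},\qquad \ell=\Big\lfloor\{n/(JB^{2D+5})\}^{1/d}\Big\rfloor^{-1}.$$

They do not depend on $\alpha$, $\beta$ or $L$. The number $B$ is $n^{o(1)}$ but exceeds every power of $\log n$. Also $B^R\ge n^2$ and $\ell=n^{-1/d+o(1)}$.

Partition $[0,1]^d$ into cubes of side $\ell$. A *cell* is the intersection of a cube with a stratum. In each cell, choose uniformly at random a largest possible set of disjoint treated–control pairs. This is coarsened exact matching (Iacus et al., 2011). For a pair $p=\{i,j\}$ with $i<j$, put

$$\sigma_p=Z_i-Z_j,\qquad \lambda_p=\{\psi(X_i)-\psi(X_j)\}/2 .$$

**Lemma 1.** Under Assumption 1, coarsened matching has full size. For any choice of cells, given the pairs, the signs $\sigma_p$ are independent with $P(\sigma_p=\pm1)\propto\exp(\pm\lambda_p)$.

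The biases are typically of order $\ell$, so $\sum_p\lambda_p^2$ diverges once $d\ge2$. However, they are locally close to polynomials. For $x,y$ in one cube, rescale that cube to $[0,1]^d$ and let $\phi(x,y)\in[0,1]^D$ list the monomials of degree at most $d$ in the $2d$ rescaled coordinates. Define the *discrepancy*

$$v(x,y)=\phi(x,y)-\phi(y,x),\qquad v_p=v(X_i,X_j).$$

Then $\lambda_p=\theta^\top v_p+O(\ell^\alpha)$ for an unknown vector $\theta$ attached to the cube (Lemma B.1). The remainder is harmless when $\alpha>d/2$. It remains to remove the effect of $\theta$.

### 2.2 Deleting a few pairs makes the coins fair

Suppose first that many coins share the same small unknown bias. Draw a count $K$ from a fair binomial law with slightly fewer trials than there are coins. Keep $K$ randomly chosen heads and the complementary number of tails. By exchangeability the kept coins are fair, apart from the rare event that heads or tails run out.

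We apply this device to bundles of pairs with nearly equal discrepancies. A rejection step then corrects for the differences within bundles.

**Procedure A.** Start from coarsened matching. Split the pairs of each cell into blocks of $M=B^{2D+4}$ and delete the remainder. Process the blocks independently as follows. Arbitrary choices in forming blocks and in Steps 1–2 are made by index, without looking at the signs.

1. *Standardize.* For each standard basis vector $\mathbf e_j\in\mathbb R^D$, add $B$ artificial pairs with $v_p=n^{-2}\mathbf e_j$ and independent fair signs. Let $A=\sum_pv_pv_p^\top$. While some real pair has $v_p^\top A^{-1}v_p>1/B$, delete it and recompute $A$. Put $w_p=A^{-1/2}v_p$ and $T=\sum_p\sigma_pw_p$.

2. *Bundle.* For each real pair with $\|w_p\|\le B/\sqrt M$, round $w_p$ to the nearest point of $(B\sqrt M)^{-1}\mathbb Z^D$. Form as many bundles of $B^3$ pairs with a common rounded value as possible. Let $\bar w_p$ be the rounded value for bundled pairs and $w_p$ for the others. Put $\bar T=\sum_p\sigma_p\bar w_p$.

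3. *Propose.* In each bundle draw $K\sim{\rm Binomial}(B^3-B^2,1/2)$. Select at random $K$ pairs with positive sign and $B^3-B^2-K$ with negative sign. Let $\mathcal E$ be the event that this is possible in every bundle, and let $O$ record the selected pairs and their signs. In a bundle where it is impossible, fill in $O$ with a uniformly random record having $K$ positive signs.

4. *Accept.* Let $\mathbf f(t)$ list the monomials of degree at most $2d$ in $t\in\mathbb R^D$, starting with $1$. Let $E_0$ denote expectation when all signs are independent and fair, and put
$$\Gamma=E_0\{\mathbf f(\bar T)\mathbf f(\bar T)^\top\},\qquad \Gamma_O=E_0\{\mathbf f(T)\mathbf f(T)^\top1_{\mathcal E}\mid O\},\qquad W=\mathbf f(T)^\top\Gamma_O^{-1}\Gamma\mathbf e_1 .$$
If $\mathcal E$ holds, $\|T\|\le\log n$ and $\|\Gamma_O-\Gamma\|\le B^{-1/2}$, accept the proposal with probability $(1-B^{-1/3})W$. Otherwise reject it.

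The output consists of the selected pairs in the accepted proposals. The acceptance probability is well defined and lies in $[0,1]$ for large $n$.

**Theorem 1 (Matching reconstructs the assignment).** Suppose Assumption 1 holds with $\alpha>d/2$. Then Procedure A has full size, its pairs have length at most $n^{-1/d+o(1)}$, and, uniformly over the model,

$$E\,\Delta^{\rm des}\le n^{1/2-\alpha/d+o(1)}\longrightarrow0 .$$

A randomization test is exactly valid in the reference experiment, so the following is immediate.

**Corollary 1 (Design-based validity).** In the setting of Theorem 1, fix any potential outcomes satisfying the sharp null $Y_i(0)=Y_i(1)$. Let $\hat p$ be the paired randomization p-value for any statistic of the matched units' covariates, treatments and outcomes. Then $P(\hat p\le u)\le u+E\Delta^{\rm des}$ for all $u\in[0,1]$.

Theorem 1 assumes no null hypothesis. Power, and the coverage of intervals for the average effect among the matched units, also transfer from the reference experiment with error at most $E\Delta^{\rm des}$. The theorem applies, for instance, to the four-covariate logistic example in which Guo and Rothenhäusler found optimal matching to fail.

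**Remark 1 (Deleted units).** The conditioning in $\Delta^{\rm des}$ omits the treatments of deleted units and the internal randomness of the procedure. The analysis must not use either.

**Remark 2 (Related ideas).** Extracting fair coins from biased ones by discarding tosses goes back to von Neumann (1951). Rosenbaum (1984) eliminates a parametric propensity score by conditioning on a sufficient statistic, and Barber and Janson (2022) do so approximately. Berrett et al. (2020) and Pimentel and Huang (2024) plug in an estimated score. These four methods change the reference distribution, whereas Procedure A keeps the uniform one and changes the sample. Step 1 is a form of outlier removal (Dunagan and Vempala, 2004), and $W$ is a calibration weight (Deville and Särndal, 1992).

## 3 Reconstructing the outcomes

### 3.1 One balance condition governs every test

When $\alpha\le d/2$ the coins cannot be made fair, but their bias may be invisible in the outcomes. The effect of exchanging the two members of a pair is described by

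$$F(x,y)=k_1(x)\otimes k_0(y)-k_1(y)\otimes k_0(x)\ \in\ L^2(\nu_1\otimes\nu_0).$$

In sums over matched pairs $(i,j)$ we list the treated unit first. For $N\ge1$, define the standardized imbalance

$$I=N^{-1/2}\Big\|\sum_{(i,j)}F(X_i,X_j)\Big\| .$$

**Proposition 1 (Balance criterion).** Under Assumptions 1 and 2 with $J=1$, every matching rule satisfies

$$\Delta^{\rm out}\le\frac L4\,I+\frac{L^4}{N}\sum_{(i,j)}\|F(X_i,X_j)\| .$$

If also $k_0,k_1\le L$ pointwise, then $\Delta^{\rm out}\ge I^2/(16L^2+I^2)$.

The second term vanishes whenever the average pair length does, however slowly. For such matchings and bounded densities, $\Delta^{\rm out}\to0$ if and only if $I\to0$. The random ordering of the list is what allows errors in different pairs to cancel.

### 3.2 Matching the pairs to one another

To make $I$ small, we keep a pair only if other pairs in its cell cancel its discrepancy.

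**Procedure B.** Start from coarsened matching and regard each pair as a *group*. The discrepancy of a group $G$ is $v_G=\sum_{(i,j)\in G}v(X_i,X_j)$. For $r=1,\dots,R$, do the following in each cell.

1. Label each group by the point of $\mathbb Z^D$ nearest to $B^rv_G$, breaking ties toward zero in each coordinate.
2. For each two opposite nonzero labels, choose uniformly a largest matching between the groups carrying one and the groups carrying the other.
3. Merge matched groups, keep groups with label zero unchanged, and delete the rest.

The output consists of the pairs in the surviving groups.

**Theorem 2 (Matching reconstructs the outcomes).** Under Assumptions 1 and 2, Procedure B has full size and, uniformly over the model,

$$E\,\Delta^{\rm out}\le n^{o(1)}\big\{n^{1/2-(\alpha+\beta)/d}+n^{-\min(\beta,1)/d}\big\}.$$

In particular $E\Delta^{\rm out}\to0$ whenever $\alpha+\beta>d/2$.

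Thus rank tests, M-tests, bootstrap intervals and posterior distributions computed from the list all behave as they would in a paired experiment. None of them needs a separate asymptotic analysis.

The two smoothness indices add for a simple reason. A surviving group balances polynomials, so its contribution to the imbalance is of order $\ell^\beta$. Its orientation is a coin with bias of order $\ell^\alpha$, independent of the other groups. Up to powers of $B$, the expected contribution is the product of the two.

**Remark 3 (Differencing).** Repeatedly merging nearly opposite vectors is the differencing method of Karmarkar and Karp (1982), used for covariate balance by Turner et al. (2020). There the designer chooses the signs. Here the signs are the observed treatments, and the merging must preserve their independence.

## 4 The thresholds cannot be improved

In this section the covariates are independent and identically distributed. We treat both questions together, writing $(\Delta,s)$ for either $(\Delta^{\rm des},\alpha)$ or $(\Delta^{\rm out},\alpha+\beta)$. The model is Assumption 1 in the first case and Assumptions 1–2 in the second.

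**Theorem 3 (Limits of matching).** Let the covariates be uniform on $[0,1]^d$, let $s\le d/2$, and let $m_n\ge c_0n^{4s/(d+2s)}$ be integers, with $c_0>0$. Suppose a matching rule returns at least $m_n$ pairs with probability at least $1/2$ throughout the model. Then

$$\liminf_{n\to\infty}\ \sup E\,\Delta>0,$$

where the supremum is over the model. For $\Delta^{\rm out}$ it suffices to consider binary outcomes satisfying the sharp null.

The exponent $4s/(d+2s)$ is at most one, and a full-size rule returns a positive fraction of the sample. Together with Theorems 1 and 2, this gives the following.

**Corollary 2.** For uniform covariates, a full-size matching rule with $\sup E\Delta\to0$ exists if and only if $s>d/2$.

For rough models, the size bound in Theorem 3 is attained by a caliper.

**Proposition 2 (Calipers).** Let the covariates have any distribution on $[0,1]^d$, and let $\alpha,\beta\le1$ and $s\le d/2$. Suppose $m_n\to\infty$ and $m_n=o(n^{4s/(d+2s)})$. Use coarsened matching with a side length that is a large constant multiple of $(m_n/n^2)^{1/d}$, and keep the first $m_n$ pairs by index. Then $P(N=m_n)\to1$ and $E\Delta\to0$, uniformly over the model.

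Kim et al. (2022) obtain related bin-width conditions for local permutation tests.

**Remark 4 (Scope).** Procedures A and B show what matching can achieve asymptotically. Their tuning constants were chosen for short proofs and are far too large for practical sample sizes. We do not determine the largest recoverable experiment when $s<d/2$ and a smoothness index exceeds one.

## Appendix A. Proofs of main results

### A.1 Notation

The constants $c,C>0$ depend only on $d,\alpha,\beta,L$ and $c_0$, and $n$ is large. We write ${\rm TV}$ for half the $L^1$ distance.

A law on sets of oriented pairs is *fair* if, given the unordered pairs, the orientations are independent and uniform. Mixtures of fair laws are fair. Now $E\Delta^{\rm des}$ is the distance between the law of the output and its image under rerandomization. Rerandomization contracts ${\rm TV}$ and fixes fair laws. Hence $E\Delta^{\rm des}$ is at most twice the distance from the law of the output to any fair law.

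### A.2 Proof of Lemma 1

Swapping the treatments within a matched pair leaves the pair discordant and preserves the arm sizes in its cell. It therefore preserves the probability of drawing the observed matching. The two orientations have prior odds $\exp(2\lambda_p)$, and the $Z_i$ are independent. Bayes' rule gives the second claim.

Suppose a cell $Q$ holds $n_Q$ units, of which $t_Q$ are treated. The number of pairs it yields is

$$\min(t_Q,n_Q-t_Q)\ge\sum_{i\in Q}\min\{e(X_i),1-e(X_i)\}-|t_Q-Et_Q| .$$

There are at most $n/B^{2D+5}$ cells. By Cauchy–Schwarz, $\sum_QE|t_Q-Et_Q|\le\sum_Q\sqrt{n_Q}=o(n)$. ∎

### A.3 Proof of Theorem 1

Condition on the initial pairs, each of which has length at most $\ell\sqrt d$.

*Step 1: a finite-dimensional model.* By Lemma B.1, each cube has a vector $\theta$ with $\|\theta\|\le C\ell$ and $|\lambda_p-\theta^\top v_p|\le C\ell^\alpha$. The same bound holds for artificial pairs, where $\lambda_p=0$ and $\|v_p\|=n^{-2}$.

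The Kullback–Leibler divergence between coins with parameters $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/2$, and there are at most $n$ coins. By Pinsker's inequality, replacing every $\lambda_p$ by $\theta^\top v_p$ changes the joint law by at most $C\sqrt n\,\ell^\alpha$. We make this replacement.

Fix a block. The signs that remain after standardization now have density $\exp(\vartheta^\top T)/E_0\exp(\vartheta^\top T)$ relative to the fair law $P_0$. Here $\vartheta=A^{1/2}\theta$ satisfies

$$\|\vartheta\|\le C\sqrt M\,\ell=n^{-1/d+o(1)}. \tag{1}$$

*Step 2: almost every pair is proposed.* Forming the blocks deletes at most $Mn/B^{2D+5}=n/B$ pairs in total.

Within a block, $n^{-4D}\le\det A\le n^D$ at all times. Each deletion multiplies $\det A$ by $1-v_p^\top A^{-1}v_p\le\exp(-1/B)$. So standardization deletes at most $5DB\log n$ pairs.

Artificial pairs always satisfy $v_p^\top A^{-1}v_p\le1/B$, because $A\succeq Bn^{-4}\mathbf I$. Hence

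$$\sum_pw_pw_p^\top=\mathbf I,\qquad\max_p\|w_p\|^2\le1/B,\qquad\sum_p\|w_p-\bar w_p\|^2\le D/B^2. \tag{2}$$

At most $DM/B^2$ pairs have $\|w_p\|>B/\sqrt M$. The others take at most $(3B^2)^D$ rounded values, so at most $B^3(3B^2)^D=3^DM/B$ of them are left out of bundles. The proposal omits a fraction $1/B$ of each bundle. It therefore contains $(1-o(1))M$ pairs.

*Step 3: the proposal under $P_0$.* Condition on the number of positive signs in each bundle, on the unbundled signs, and on the draws $K$. By exchangeability, the record of each bundle is uniform among records with $K$ positive signs, independently across bundles. This also holds when the record is filled in.

Averaging over the binomial law of $K$ makes the record uniform over all subsets of size $B^3-B^2$ and all sign patterns. Thus under $P_0$ the record $O$ has a fair law and is independent of $\bar T$.

Selection can fail in a bundle only if $K$ or the number of positive signs is more than $B^2/4$ from its mean. Hoeffding's inequality gives $P_0(\mathcal E^c)\le4M\exp(-B/8)$.

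*Step 4: the weight is close to one.* By (2), $\bar T$ is a sum of independent signs with uniformly small coefficients and covariance $\mathbf I+o(1)$. Its moments converge to those of $N(0,\mathbf I)$, uniformly over blocks. The Gaussian moment matrix is positive definite, so $\Gamma\succeq c\mathbf I$.

By the independence in Step 3,

$$\Gamma_O-\Gamma=E_0\{\mathbf f(T)\mathbf f(T)^\top1_{\mathcal E}-\mathbf f(\bar T)\mathbf f(\bar T)^\top\mid O\}.$$

The matrix in braces has norm at most

$$C\|T-\bar T\|(1+\|T\|+\|\bar T\|)^{4d-1}+C(1+\|T\|)^{4d}1_{\mathcal E^c}.$$

For $r\ge2$, Khintchine's inequality and (2) bound the $L^r$ norms of $T$ and $\bar T$ by $C\sqrt r$, and that of $T-\bar T$ by $C\sqrt r/B$. Take $r=\log n$, for which $P_0(\mathcal E^c)^{1/(2r)}\le1/B$. Hölder's and Jensen's inequalities then bound the $L^r$ norm of $\|\Gamma_O-\Gamma\|$ by $Cr^{2d}/B$.

Call $O$ *good* if $\|\Gamma_O-\Gamma\|\le B^{-1/2}$. Markov's inequality gives

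$$P_0(O\text{ is not good})\le(Cr^{2d}B^{-1/2})^r\le n^{-2}. \tag{3}$$

For good $O$ we have $\|\Gamma_O^{-1}\|\le C$ and $W-1=\mathbf f(T)^\top\Gamma_O^{-1}(\Gamma-\Gamma_O)\mathbf e_1$. Hence $|W|\le C(1+\|T\|)^{2d}$, and $|W-1|\le B^{-1/3}$ when $\|T\|\le\log n$. In particular, the acceptance probability lies in $[0,1]$.

*Step 5: acceptance removes the bias.* For good $O$,

$$E_0\{\mathbf f(T)W1_{\mathcal E}\mid O\}=\Gamma_O\Gamma_O^{-1}\Gamma\mathbf e_1=E_0\mathbf f(\bar T).$$

Let $g(t)=\sum_{j\le2d}(\vartheta^\top t)^j/j!$. This is a linear combination of the entries of $\mathbf f$. So for good $O$,

$$E_0\{g(T)W1_{\mathcal E}\mid O\}=E_0g(\bar T), \tag{4}$$

and the right side does not depend on $O$.

Put $\rho=(1-B^{-1/3})/E_0\exp(\vartheta^\top T)\le1$. For a good record $o$,

$$P(\text{accept},O=o)=\rho\,E_0\big[\exp(\vartheta^\top T)\,W1_{\mathcal E}1\{\|T\|\le\log n\}1\{O=o\}\big].$$

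On $\{\|T\|\le\log n\}$, (1) gives $|\exp(\vartheta^\top T)-g(T)|\le C(\|\vartheta\|\log n)^{2d+1}\le n^{-2}$. The complementary event has $P_0$-probability at most $2D\exp\{-(\log n)^2/(2D)\}$. By Cauchy–Schwarz, it contributes at most $n^{-2}$ to $E_0[|g(T)W|1\{O\text{ good}\}]$.

Combining these two bounds with (3) and (4) gives

$$\sum_o\big|P(\text{accept},O=o)-\pi P_0(O=o)\big|\le Cn^{-2},\qquad\pi=\rho\,E_0g(\bar T).$$

By Step 3, $O$ is fair under $P_0$, and the empty output is trivially fair. The output of the block is therefore within $Cn^{-2}$ of a fair law. By (1), $\pi\to1$ uniformly over blocks.

*Step 6: conclusion.* The blocks are independent and number at most $n$. Adding the error from Step 1 gives $E\Delta^{\rm des}\le C\sqrt n\,\ell^\alpha+C/n$.

In the model of Step 1, the expected number of deleted pairs is $o(n)$, by Step 2 and $\pi\to1$. That model is within $o(1)$ of the true one, so Lemma 1 gives full size. ∎

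### A.4 Proof of Proposition 1

Given the design, the outcome pairs are independent. Relative to $\nu_1\otimes\nu_0$, the pair $(i,j)$ has density $p=k_1(X_i)\otimes k_0(X_j)$ in the study and $q=p-F(X_i,X_j)/2$ in the reference experiment. Both densities are at least $L^{-2}$ and have norm at most $L^2$. Lemma B.2 gives the upper bound.

For the lower bound, suppose $I>0$ and let $u$ be the unit vector in the direction of $\sum F(X_i,X_j)$. Consider the sum of $u$ over the list. Its means under the two laws differ by $\delta=\sqrt N I/2$. Since $p,q\le L^2$, its variance is at most $NL^2$ under each. Center it midway between the two means and apply Lemma B.4. This gives $\delta^2\le2\Delta^{\rm out}(2NL^2+\delta^2/2)$, which is the claim. ∎

### A.5 Proof of Theorem 2

*Step 1: the final groups are balanced.* Initially $\|v_G\|_\infty\le1$. In round $r$, each discrepancy is within $B^{-r}/2$, coordinatewise, of $B^{-r}$ times its label. Every group that survives the round therefore has $\|v_G\|_\infty\le B^{-r}$. It follows that at most $(3B)^D$ labels can occur in any round.

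A final group has at most $2^R=B$ pairs and satisfies $\|v_G\|_\infty\le n^{-2}$. Put

$$F_G=\sum_{(i,j)\in G}F(X_i,X_j),\qquad\lambda_G=\tfrac12\sum_{(i,j)\in G}\{\psi(X_i)-\psi(X_j)\}.$$

The map $F$ is antisymmetric, and it is $(\beta,C)$-smooth by the product rule. For final groups, Lemma B.1 gives

$$\|F_G\|\le CB\ell^\beta,\qquad|\lambda_G|\le CB\ell^\alpha. \tag{5}$$

*Step 2: the imbalance is small.* Fix a stratum and let $N\ge1$ be its number of retained pairs. Condition on the information $\mathcal H_R$ of Lemma B.3. Each $F_G$ is then determined up to sign. The signs are independent, with means at most $|\lambda_G|$ in absolute value. Separating the mean from the fluctuation,

$$E(I\mid\mathcal H_R)\le N^{-1/2}\Big\{\Big(\sum_G\|F_G\|^2\Big)^{1/2}+\sum_G|\lambda_G|\,\|F_G\|\Big\}\le\max_G\|F_G\|\,\big(1+\sqrt N\max_G|\lambda_G|\big). \tag{6}$$

Each pair also satisfies $\|F(X_i,X_j)\|\le C\ell^{\min(\beta,1)}$.

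Given the design, the strata are independent under both laws, so the total distance is at most the sum of their distances. Proposition 1, (5) and (6) yield

$$E\Delta^{\rm out}\le CJ\big\{B\ell^\beta+\sqrt n\,B^2\ell^{\alpha+\beta}+\ell^{\min(\beta,1)}\big\}.$$

This is the stated bound.

*Step 3: few pairs are deleted.* Consider round $r$ and condition on $\mathcal H_{r-1}$. Sort the groups with nonzero label into classes, according to their cell and their label up to sign. There are at most $(3B)^Dn/B^{2D+5}\le Cn/B^4$ classes.

The number of groups deleted from a class of size $h$ is the absolute value of a sum of $h$ independent signs. Each sign has mean at most $|\lambda_G|\le CB\ell^{\min(\alpha,1)}$ in absolute value. The expected number deleted is thus at most $\sqrt h+ChB\ell^{\min(\alpha,1)}$.

Each group holds at most $B$ pairs. Summing over classes by Cauchy–Schwarz, and then over rounds, the expected number of deleted pairs is at most

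$$CRB\{n/B^2+nB\ell^{\min(\alpha,1)}\}=o(n).$$

Lemma 1 now gives full size. ∎

### A.6 Proof of Theorem 3

We use a prior built from bumps with random signs, as in Robins et al. (2009). Write $m=m_n\le n$ and $h=(\varepsilon m/n^2)^{1/d}$, for a small constant $\varepsilon$.

*Step 1: the prior.* Take a smooth function $\chi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\chi(x-z)^2=1$. With independent fair signs $\xi_z$, put

$$H(x)=\sum_z\xi_z\,\chi(x/h-z).$$

Then $EH(x)=0$, $EH(x)^2=1$ and $|H|\le2^{d/2}$. Derivatives of $H$ of order $j$ are $O(h^{-j})$.

Let $e=(1+aH)/2$ with $a=ch^\alpha$. For $\Delta^{\rm out}$, also let $Y(0)=Y(1)\in\{-1,1\}$ have density $1+bH(x)y$ relative to the uniform law, with $b=ch^\beta$. For small $c$, every realization belongs to the model. For $\Delta^{\rm des}$, set $b=1$. In both cases the hypothesis on $m$ gives

$$ab\sqrt m\ge c\,m^{1/2+s/d}n^{-2s/d}\ge c. \tag{7}$$

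It suffices to bound the average of $E\Delta$ under this prior.

*Step 2: most matched units are isolated.* Join two units if $\|X_i-X_j\|_\infty<2h$. Let $\Lambda$ be the sum of the squared sizes of the connected components with at least two units. It is at most twice the number of ordered pairs of distinct connected units. Counting paths gives

$$E\Lambda\le2n\sum_{j\ge1}\{n(4h)^d\}^j\le C\varepsilon m.$$

For any fixed $c_1>0$, a small enough $\varepsilon$ therefore gives the event $\mathcal G=\{N\ge m,\ \Lambda\le c_1m\}$ probability at least $1/4$. This event depends only on the covariates and $\mathcal M$.

*Step 3: the posterior imbalance.* Condition on the covariates, the treatments and $\mathcal M$. The matching carries no further information about $\xi$. Different components involve disjoint sets of the $\xi_z$, so they remain independent.

Put $\zeta_i=2Z_i-1$. An isolated unit has likelihood proportional to $1+a\zeta_iH(X_i)$. The posterior mean of $\zeta_iH(X_i)$ is therefore exactly $a$. In a component of size $k$, the posterior density relative to the prior lies between $\exp(-Cak)$ and $\exp(Cak)$. Since $H$ is bounded, each $H(X_i)$ then has posterior mean at most $Cak$ in absolute value.

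Take any $N'\ge m$ of the pairs, chosen using only $\mathcal M$, and let

$$U=\sum_{(i,j)}\{H(X_i)-H(X_j)\}$$

over those pairs. This is the sum of $\zeta_iH(X_i)$ over their $2N'$ units. Its posterior mean differs from $2aN'$ by at most $Ca\Lambda$, and its posterior variance is at most $C(N'+\Lambda)$. If $c_1$ is small, then on $\mathcal G$,

$$aN'\le E(U\mid X,Z,\mathcal M)\le3aN',\qquad{\rm Var}(U\mid X,Z,\mathcal M)\le CN'. \tag{8}$$

*Step 4: the bound for $\Delta^{\rm des}$.* Use the first $m$ pairs by index. The prior average of $E\Delta^{\rm des}$ is the distance between the joint laws of $\xi$, $X$ and the oriented pairs before and after rerandomization.

Before rerandomization, (8) shows that $U1_{\mathcal G}$ has mean at least $am/4$ and second moment at most $C(m+a^2m^2)$. Afterwards it has mean zero and second moment at most $Cm$. By Lemma B.4 and (7), the distance is at least $ca^2m/(1+a^2m)\ge c$.

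*Step 5: the bound for $\Delta^{\rm out}$.* Use all $N$ pairs. In this model

$$F(x,x')(y,y')=b\{H(x)-H(x')\}(y-y'),$$

so $I=\sqrt2\,b|U|/\sqrt N$. On $\mathcal G$ we have $a^2N\ge c$ by (7). Cantelli's inequality and (8) then show that $U\ge aN/2$ with posterior probability at least $c$. In that case $I\ge ab\sqrt{m/2}\ge c$, and the lower bound in Proposition 1 finishes the proof. ∎

### A.7 Proof of Proposition 2

Write $m=m_n$, so that $m=o(n)$. Let $h$ be the side length, taken to be the reciprocal of an integer. Let $N_0$ be the number of pairs formed.

A cube holding $k$ units yields at least $c\lfloor k/2\rfloor$ pairs in expectation, since $e$ is bounded away from 0 and 1. If the cube has probability $q$, then

$$E[k1\{k\ge2\}]=nq\{1-(1-q)^{n-1}\}\ge c\,\frac{(nq)^2}{1+nq}.$$

The right side is convex in $q$. Jensen's inequality gives $EN_0\ge cn^2h^d/(1+nh^d)$, which is at least $2m$ if the constant in $h$ is large.

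Removing a unit lowers $N_0$ by at most one, and does so only if that unit is matched. The Efron–Stein inequality gives ${\rm Var}\,N_0\le2EN_0$. Hence $P(N_0\ge m)\to1$.

By Lemma 1, the retained signs are independent with $|\lambda_p|\le Ch^\alpha$. Pinsker's inequality gives $E\Delta^{\rm des}\le C\sqrt m\,h^\alpha$. Proposition 1 and (6), with each pair as its own group, give $E\Delta^{\rm out}\le C(h^\beta+\sqrt m\,h^{\alpha+\beta})$. Finally, $\sqrt m\,h^s\le Cm^{1/2+s/d}n^{-2s/d}\to0$. ∎

## Appendix B. Supporting results

**Lemma B.1 (Local expansion).** Let $\Phi$ be a $(\gamma,C)$-smooth map on $[0,1]^{2d}$ with $\gamma\le d$ and $\Phi(x,y)=-\Phi(y,x)$. For each cube of side $\ell$ there are coefficients with $\|c_j\|\le C'\ell$ such that, for all $x,y$ in the cube,

$$\Big\|\Phi(x,y)-\sum_{j=1}^Dc_jv_j(x,y)\Big\|\le C'\ell^\gamma.$$

In particular, $\|\Phi(x,y)\|\le C''\ell^{\min(\gamma,1)}$.

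*Proof.* Let $x_0$ be the lower corner of the cube. Expand $\Phi$ at $(x_0,x_0)$ to order $\lceil\gamma\rceil-1$. The remainder is $O(\ell^\gamma)$, and in rescaled coordinates a monomial of degree $k$ has a coefficient of norm $O(\ell^k)$. Substitute this into $\Phi(x,y)=\{\Phi(x,y)-\Phi(y,x)\}/2$. The constant term cancels. ∎

The next lemma uses smoothing estimates of the kind developed by Roos (2010), together with the common-component decomposition of Balle et al. (2019). Han and Niles-Weed (2024) study the related problem of comparing a shuffled sample with an independent one.

**Lemma B.2 (Shuffled samples).** Let $p_1,\dots,p_N$ and $q_1,\dots,q_N$ be densities relative to a probability measure $\omega$. Suppose each is at least $\kappa\in(0,1)$ and has $L^2(\omega)$ norm at most $K$. Let $\mathbb P$ and $\mathbb Q$ be the laws of independent draws from the $p_i$ and from the $q_i$, listed in random order. Then

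$${\rm TV}(\mathbb P,\mathbb Q)\le\frac{\|\sum_i(p_i-q_i)\|}{2\sqrt{\kappa N}}+\frac{2K}{\kappa N}\sum_i\|p_i-q_i\| .$$

*Proof.* Write $\odot$ for the symmetrized tensor product. It is commutative, associative and multilinear, and the $L^1$ norm is submultiplicative under it. Put $u_i=p_i-q_i$ and $r_i=q_i+tu_i$ for $t\in[0,1]$. Let $\Pi_i$ be the $\odot$-product of the $r_j$ with $j\ne i$, and let $\Pi_{1i}$ omit both $1$ and $i$. Since $\Pi_i-\Pi_1=(r_1-r_i)\odot\Pi_{1i}$,

$$\frac{d}{dt}(r_1\odot\cdots\odot r_N)=\Big(\sum_iu_i\Big)\odot\Pi_1+\sum_{i\ge2}u_i\odot(r_1-r_i)\odot\Pi_{1i}. \tag{9}$$

Let $u,u'\in L^2(\omega)$ have mean zero. The function $u\odot1^{\odot k}$ is the average of $u$ over $k+1$ coordinates. The function $u\odot u'\odot1^{\odot k}$ is the average of $u\otimes u'$ over ordered pairs of distinct coordinates among $k+2$. Computing second moments gives

$$\|u\odot1^{\odot k}\|_1^2\le\frac{\|u\|^2}{k+1},\qquad\|u\odot u'\odot1^{\odot k}\|_1^2\le\frac{2\|u\|^2\|u'\|^2}{(k+1)(k+2)}.$$

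Each $r_j$ is a mixture of the constant density $1$, with weight $\kappa$, and another density. A product of $N'$ of them is therefore a mixture of terms $1^{\odot k}\odot(\text{a density})$, with $k\sim{\rm Binomial}(N',\kappa)$.

For $N'=N-1$ we have $E(k+1)^{-1}\le1/(\kappa N)$. For $N'=N-2$ we have $E\{(k+1)(k+2)\}^{-1}\le2/(\kappa N)^2$. By Jensen's inequality,

$$\|u\odot\Pi_1\|_1\le\frac{\|u\|}{\sqrt{\kappa N}},\qquad\|u\odot u'\odot\Pi_{1i}\|_1\le\frac{2\|u\|\|u'\|}{\kappa N}.$$

Apply these bounds in (9), use $\|r_1-r_i\|\le2K$, integrate over $t$, and divide by two. ∎

**Lemma B.3 (Groups are independent coins).** In Procedure B, call the initial matching round $0$. Let $\mathcal H_r$ record the unordered matches made in rounds $0,\dots,r$. Let it also record the treatment vector up to reversing the treatments within any of the groups that survive round $r$. Given $\mathcal H_r$, the orientations of these groups are independent. An orientation of $G$ has odds

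$$\exp\Big[\sum_{(i,j)\in G}\{\psi(X_i)-\psi(X_j)\}\Big]$$

against its reverse.

*Proof.* Given the treatments, the probability of a feasible history is a product of reciprocals of numbers of largest matchings. These numbers depend only on the arm sizes in each cell and on the number of groups with each label, in each cell and round.

Reverse a surviving group $G$. The arm sizes do not change, and its pairs remain discordant. Any group entering one of the rounds $1,\dots,r$ is either disjoint from $G$, and unaffected, or contained in $G$. In the second case its label changes sign, because rounding is an odd function. The subgroups of $G$ with nonzero labels were matched to each other in couples with opposite labels. So all label counts are unchanged, and the same matches remain feasible.

The history therefore has the same probability under every treatment vector compatible with $\mathcal H_r$. By Bayes' rule, the conditional law is proportional to $\exp\{\sum_iZ_i\psi(X_i)\}$ on those vectors. This factorizes over the groups as claimed. ∎

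**Lemma B.4 (Separated means).** For probability measures $P,Q$ and a square-integrable statistic $U$,

$$(E_PU-E_QU)^2\le2\,{\rm TV}(P,Q)\,(E_PU^2+E_QU^2).$$

*Proof.* Apply Cauchy–Schwarz to $\int|U|\,d|P-Q|$ and use $|P-Q|\le P+Q$. ∎
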